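\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem*{thmccm}{Theorem~\ref{thm:ccm}}
\newtheorem*{thmcgm}{Theorem~\ref{thm:cgm}}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\I}{\mathbf{1}}
\newcommand{\bX}{\mathbb{X}}
\newcommand{\bZ}{\mathbb{Z}}
\newcommand{\bU}{\mathbb{U}}

\title{Common Reward Functions for a Short Proof of\\ Causal Approximation with Unobserved Confounding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Causal models with finitely many latent states are convenient for inference from confounded data, but their use on continuous domains calls for an approximation theorem. Zhang, Chen and Bareinboim (2026) give one: causal canonical models approximate both the observational distribution and the conditional treatment effect of any causal model whose effect is integrable. Their argument discretizes the potential outcomes of every unit and then has to control the conditional average of the errors. This paper gives a proof that needs neither step. We round the observed variables and, at every treatment outside a finite set, give all units the same reward function. The verification takes a few lines and adds no assumption on the true model. The same idea proves the companion theorem for continuous reward functions. Two clauses of the original definitions make the theorem false when read word for word. We give counterexamples to those readings and follow the ones indicated by the original text.
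\end{abstract}

\section{Introduction}
Canonical models replace the unknown exogenous variables of a causal model by finitely many latent types. When the observed variables are discrete, the replacement is exact, and a type records how a unit responds to every treatment \citep{balke1994,zhang2022}. When they are continuous, there are infinitely many possible responses, and it is natural to group together units whose responses are close. Yet a model can have the right observations and the right average effect while getting the individual responses wrong, as the next example shows.

\begin{example}\label{ex:1}
Let $U$ be standard normal, and let the treatment and the reward be $X \gets U$ and $Y \gets e^{-X^2} + U$. The treatment effect is $\E_x[Y] = e^{-x^2}$, while confounding makes the regression equal to $e^{-x^2} + x$. Now change the reward function to $Y \gets e^{-X^2} + U\,\I\{X = U\}$. Without intervention we always have $X = U$, so the observations do not change. Under an intervention that sets $X$ to $x$, almost every unit receives exactly $e^{-x^2}$. The effect does not change either, and it can now be read off without averaging over units. \hfill$\blacksquare$
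\end{example}

This paper concerns the main theorem of \citet[Thm.~3.3]{zcb2026}, henceforth ZCB, which states that causal canonical models are dense among structural causal models. The only proof known to us is the original one, which has four steps. It (i) approximates the effect by a simple function and selects representative treatments; (ii) discretizes the observed variables jointly with the potential outcomes at all these treatments; (iii) splits the error in the effect between well and badly approximated units; and (iv) repairs the observational distribution at finitely many treatments. The analytic burden lies in (iii). There, closeness in probability must be turned into closeness of conditional means, while the conditioning variable is also being discretized. Related theorems approximate whole interventional distributions under extra regularity. \citet{tan2024} assume Lipschitz mechanisms, and \citet{chen2026} quantize continuous response functions on a compact treatment domain.

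We combine two earlier ideas. The first is that unobserved potential outcomes may be filled in freely without changing the data. It underlies the bounds of \citet{manski1990,manski1997}, and \citet[Sec.~4.2]{honavar2026} spell it out for a treatment level of probability zero. The second is ZCB's step (iv): a change at finitely many treatments costs nothing in the $L_1$ norm. Our observation is that, together, they make the approximation of potential outcomes unnecessary.

The contributions are as follows. (1) We prove the density of causal canonical models from one explicit formula. No potential outcome of the true model is discretized, and step (iii) becomes an identity. (2) We obtain the density of causal generative models (ZCB, Thm.~4.2) in the same way, with Gaussian treatments and covariates in each latent state. The proofs are in Appendix~\ref{app:proofs}. Appendix~\ref{app:readings} examines the wording of the original definitions and is not used in those proofs.

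\section{Treatment Effects in Confounded Causal Models}\label{sec:setup}
We work in the setting of ZCB. The treatment $X$ takes values in $\R^n$ with $n \geq 1$, the covariate $Z$ in $\R^l$, and the reward $Y$ in $\R$. We write $\I_A$ for the indicator of a set $A$, and $\|\cdot\|_1$ for the $L_1$ norm with respect to Lebesgue measure on $\R^{n+l}$. A \emph{step function} is a finite linear combination of indicators of bounded boxes with sides parallel to the axes.

\medskip\noindent\textbf{Structural Causal Models.} A structural causal model (SCM) $\M$ \citep{pearl2000} draws an exogenous vector $U$ from a distribution on some $\R^m$ and applies measurable functions
\[
Z \gets f_Z(U), \qquad X \gets f_X(Z,U), \qquad Y \gets f_Y(X,Z,U).
\]
Any two observed variables may thus be confounded. We write $V(u) = (X(u),Z(u),Y(u))$ for the values observed on unit $u$. The law of $V$ is the \emph{observational distribution}. The intervention $\mathrm{do}(x)$ replaces $f_X$ by the constant $x$ and leaves $Z$ unchanged. The \emph{conditional treatment effect} is therefore
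\begin{equation}\label{eq:effect}
\E_x[Y \mid z; \M] = \int f_Y(x,z,u)\, P(du \mid z),
\end{equation}
as in Eq.~(11) of ZCB. Here $P(\cdot \mid z)$ is a version of the conditional distribution of $U$ given $Z = z$, and is a probability measure for every $z$. When $Z$ is discrete, versions can differ at Lebesgue-almost every $z$. Our two theorems hold for \emph{every} version, so they do not rely on a favorable choice.

\medskip\noindent\textbf{Approximation Problem.} Let $g(x,z) = \E_x[Y \mid z;\M]$ be the effect in the true model. Following ZCB, we assume that $g$ is Lebesgue-measurable and $\|g\|_1 < \infty$. Let $\mathscr{M}$ be the set of SCMs with this property. Given $\M \in \mathscr{M}$, we seek a model with finitely many latent states whose observational distribution is close to that of $\M$ and whose effect is close to $g$.

\section{Canonical Models with a Common Reward Function}\label{sec:ccm}
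We first recall the approximating family and the notion of density.

\begin{definition}[ZCB, Def.~3.1]\label{def:ccm}
A \emph{causal canonical model} (CCM) is an SCM whose structural functions are finite sums
\begin{equation}\label{eq:simple}
\begin{gathered}
f_Z(u) = \sum_i z_i \I_{\bU_i}(u), \qquad
f_X(z,u) = \sum_i x_i \I_{\bZ_i}(z)\I_{\bU_i}(u), \\
f_Y(x,z,u) = \sum_i y_i \I_{\bX_i}(x)\I_{\bZ_i}(z)\I_{\bU_i}(u),
\end{gathered}
\end{equation}
with constants $z_i,x_i,y_i$ and measurable sets $\bX_i \subseteq \R^n$, $\bZ_i \subseteq \R^l$, $\bU_i \subseteq \R^m$.
\end{definition}

As in ZCB's Example~2 and in their proof, the index runs over the cells of a product grid, so a set may occur in several terms. Any finite linear combination of indicators of product sets can be written on such a grid by taking common refinements.

\begin{definition}[Causal Approximation Property; ZCB, Def.~3.2]\label{def:dense}
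A family of SCMs is \emph{dense} in $\mathscr{M}$ if, for every $\M \in \mathscr{M}$, it contains models $\M_1,\M_2,\dots$ such that, as $k \to \infty$,
\begin{gather}
\E[h(X,Z,Y);\M_k] \to \E[h(X,Z,Y);\M] \quad \text{for all bounded continuous } h, \label{eq:obs}\\
\int_{\R^{n+l}} \bigl| \E_x[Y \mid z;\M] - \E_x[Y \mid z;\M_k] \bigr|\, dz\, dx \to 0. \label{eq:do}
\end{gather}
\end{definition}

Condition \eqref{eq:obs} is convergence in distribution, which is how ZCB explain their theorem. Their printed definitions differ from the ones above in two places. They ask for a single model within $\epsilon$ for all $h$ at once, and they ask for pairwise disjoint $\bX_i$ and pairwise disjoint $\bU_i$ in \eqref{eq:simple}. Either clause, taken literally, makes the theorem false. Propositions~\ref{prop:test} and~\ref{prop:index} give the counterexamples and show how much of each clause can be kept. In particular, a single model does serve all $h$ in any uniformly bounded equicontinuous family.

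\begin{theorem}\label{thm:ccm}
Causal canonical models are dense in $\mathscr{M}$.
\end{theorem}

The approximating models are explicit. Let $q_k(t) = \lfloor kt \rfloor / k$ for $|t| \leq k$, and $q_k(t) = 0$ otherwise. Apply $q_k$ to each coordinate of the observations to get
\[
V_k(u) = (X_k(u), Z_k(u), Y_k(u)) = q_k(V(u)),
\]
and let $A_k$ be the finite set of values of $X_k$. Choose step functions $s_k$ with $\|g - s_k\|_1 \to 0$. The model $\M_k$ keeps the exogenous distribution of $\M$ and sets
\begin{equation}\label{eq:model}
\widehat f_Z(u) = Z_k(u), \qquad \widehat f_X(z,u) = X_k(u), \qquad
\widehat f_Y(x,z,u) =
\begin{cases}
Y_k(u) & \text{if } x \in A_k,\\
s_k(x,z) & \text{if } x \notin A_k.
\end{cases}
\end{equation}
The observations involve only the first branch of $\widehat f_Y$, and the integral in \eqref{eq:do} involves only the second. The second branch is common to all units, so the weights $P(du \mid z)$ never have to be estimated.

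\begin{example}\label{ex:2}
For the first model of Example~\ref{ex:1}, we have $X_k = q_k(U)$ and $Y_k = q_k(e^{-U^2} + U)$. Take $s_k(x) = e^{-q_k(x)^2}$ on $[-k,k)$ and $s_k(x) = 0$ elsewhere. The function $e^{-x^2}$ has total variation $2$, so the $L_1$ error on $[-k,k)$ is at most $2/k$. The two tails add at most $e^{-k^2}/k$. Hence the effect in $\M_k$ is within $3/k$ of the true effect. This is so even though, for $x \notin A_k$, the reward under $\mathrm{do}(x)$ has variance $0$ in $\M_k$ and variance $1$ in $\M$. \hfill$\blacksquare$
\end{example}

\section{Generative Models with Continuous Reward Functions}
ZCB build their Gaussian process method on a second family, in which every latent state has a continuous reward function.

\begin{definition}[ZCB, Def.~4.1]\label{def:cgm}
A \emph{causal generative model} (CGM) draws a latent state $i$ from a distribution on a finite set $\{1,\dots,d\}$. It then draws $Z$ from a distribution $P(Z \mid i)$ and $X$ from a distribution $P(X \mid z,i)$, and sets $Y \gets r_i(X,Z)$, where $r_i : \R^{n+l} \to \R$ is continuous. Its treatment effect is $\sum_i r_i(x,z) P(i \mid z)$.
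\end{definition}

\begin{theorem}\label{thm:cgm}
Causal generative models are dense in $\mathscr{M}$, even if $(X,Z)$ must be nondegenerate Gaussian in each latent state.
\end{theorem}

Again all states share one approximation of $g$. Each state departs from it only in a narrow bump around its own observed treatment and covariate, which takes the place of the first branch in \eqref{eq:model}. In these models $Z$ has a positive density, so Bayes' rule defines the effect at every $z$.

\section{Conclusions}
The density of canonical models follows from rounding the observations and approximating one integrable function. The two tasks do not interact, because the rounded treatments occupy a set of Lebesgue measure zero.

The proof also shows the scope of the theorem. It uses no relation between $g$ and the law of $V$, so any observational distribution can be approximated jointly with any integrable effect. Informative conclusions about the effect must therefore come from a prior or from restrictions such as Lipschitz continuity \citep{tan2024,zhang2026}. Finally, the interventional condition in ZCB's theorem concerns conditional means. Approximating whole interventional distributions is a different requirement, which the models \eqref{eq:model} need not meet, as Example~\ref{ex:2} shows.

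\begin{thebibliography}{99}

\bibitem[Balke and Pearl(1994)]{balke1994}
A.~Balke and J.~Pearl.
Counterfactual probabilities: Computational methods, bounds and applications.
In \emph{Uncertainty in Artificial Intelligence}, 1994.

\bibitem[Chen et~al.(2026)]{chen2026}
J.~Chen, K.~Ruan, and J.~Zhang.
A causal bootstrap for diverse image generation under unobserved confounding.
arXiv:2606.21806, 2026.

\bibitem[Honavar et~al.(2026)]{honavar2026}
V.~G. Honavar, N.~Zhang, and Z.~Liu.
Bounding causal effects under minimal assumptions: A tutorial.
arXiv:2612.23766, 2026.

\bibitem[Manski(1990)]{manski1990}
C.~F. Manski.
Nonparametric bounds on treatment effects.
\emph{American Economic Review}, 80(2):319--323, 1990.

\bibitem[Manski(1997)]{manski1997}
C.~F. Manski.
Monotone treatment response.
\emph{Econometrica}, 65(6):1311--1334, 1997.

\bibitem[Pearl(2000)]{pearl2000}
J.~Pearl.
\emph{Causality: Models, Reasoning, and Inference}.
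Cambridge University Press, 2000.

\bibitem[Stein and Shakarchi(2005)]{stein2005}
E.~M. Stein and R.~Shakarchi.
\emph{Real Analysis: Measure Theory, Integration, and Hilbert Spaces}.
Princeton University Press, 2005.

\bibitem[Tan et~al.(2024)]{tan2024}
J.~Tan, J.~Blanchet, and V.~Syrgkanis.
Consistency of neural causal partial identification.
arXiv:2405.15673, 2024.

\bibitem[Zhang(2026)]{zhang2026}
J.~Zhang.
Sharp bounds on continuous treatment effects under unobserved confounding.
arXiv:2610.33278, 2026.

\bibitem[Zhang et~al.(2022)]{zhang2022}
J.~Zhang, J.~Tian, and E.~Bareinboim.
Partial counterfactual identification from observational and experimental data.
In \emph{International Conference on Machine Learning}, 2022.

\bibitem[Zhang et~al.(2026)]{zcb2026}
J.~Zhang, J.~Chen, and E.~Bareinboim.
Causal Gaussian processes for robust treatment effect evaluation with unobserved confounding.
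arXiv:2606.21809, 2026.

\end{thebibliography}

\appendix

\section{Proofs}\label{app:proofs}
\textbf{Approximating an Integrable Function.} Besides bounded convergence, we use one textbook fact: the step functions are dense in $L_1(\R^{n+l})$, and so are the continuous functions of compact support \citep[Ch.~2, Thm.~2.4]{stein2005}. We recall the argument. By the definition of the integral and linearity, it is enough to approximate $\I_E$ for a set $E$ of finite measure $|E|$. Cover $E$ by countably many boxes of total volume less than $|E| + \delta$. Keep finitely many, so that the rest have total volume less than $\delta$. The indicator of the union of the kept boxes is a step function within $2\delta$ of $\I_E$. In turn, the indicator of a box $B$ is the $L_1$ limit of the continuous functions $\max\{0, 1 - j \operatorname{dist}(\cdot,B)\}$ as $j \to \infty$.

\medskip\noindent\textbf{Verifying the Canonical Models.} The rounding map $q_k$ has finite range, and $|q_k(t) - t| < 1/k$ once $k \geq |t|$. So $V_k$ takes finitely many values, and $V_k(u) \to V(u)$ for every $u$.

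\begin{thmccm}
Causal canonical models are dense in $\mathscr{M}$.
\end{thmccm}

\begin{proof}
Let $\M_k$ be the model \eqref{eq:model}. The functions $X_k$, $Z_k$, $Y_k$ of $u$ are measurable and take finitely many values, and
\[
\widehat f_Y(x,z,u) = \I_{A_k}(x)\,Y_k(u) + \I_{\R^n \setminus A_k}(x)\, s_k(x,z)
\]
is a finite linear combination of indicators of product sets. So $\M_k$ is a CCM.

Without intervention, the treatment is $X_k(u) \in A_k$, so the values observed in $\M_k$ are $V_k(u)$. For bounded continuous $h$, bounded convergence gives $\E[h(V_k)] \to \E[h(V)]$. This is \eqref{eq:obs}.

For $x \notin A_k$, the reward function does not depend on $u$, so \eqref{eq:effect} gives
\[
\E_x[Y \mid z;\M_k] = \int s_k(x,z)\, P(du \mid z) = s_k(x,z) \quad \text{for every } z.
\]
Since $A_k$ is finite, $A_k \times \R^l$ has Lebesgue measure zero. The integral in \eqref{eq:do} therefore equals $\|g - s_k\|_1$, which tends to $0$.
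\end{proof}

\noindent\textbf{Constructing the Generative Models.} The second proof uses the same rounded observations $V_k$.

\begin{thmcgm}
Causal generative models are dense in $\mathscr{M}$, even if $(X,Z)$ must be nondegenerate Gaussian in each latent state.
\end{thmcgm}

\begin{proof}
Fix $k$ and a continuous $c$ with $\|g - c\|_1 < 1/k$. Write $w = (x,z)$, and list the values that $V_k$ takes with positive probability as $(w_i,y_i)$, $i = 1,\dots,d$. Let the latent state be the index of the value of $V_k$. For $\rho > 0$, put
\[
r_i(w) = c(w) + \bigl(y_i - c(w_i)\bigr) \max\bigl\{0,\, 1 - \|w - w_i\|_\infty/\rho\bigr\}.
\]
Then $r_i$ is continuous and $r_i(w_i) = y_i$. At each point, the effect $\widehat g$ of the model is a convex combination of the $r_i$. Whatever the weights are,
\[
\|\widehat g - c\|_1 \leq \sum_{i=1}^d \|r_i - c\|_1 \leq (2\rho)^{n+l} \sum_{i=1}^d |y_i - c(w_i)|.
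\]
Choose $\rho$ so that the right side is less than $1/k$. Then $\|\widehat g - g\|_1 < 2/k$, which gives \eqref{eq:do}.

In state $i$, set $(X,Z) = w_i + \sigma G$, where $G$ is an independent standard normal vector. As $\sigma \to 0$, the observed value $(w_i + \sigma G,\, r_i(w_i + \sigma G))$ tends to $(w_i,y_i) = V_k$. Choose $\sigma > 0$ so that it lies within $1/k$ of $V_k$ with probability at least $1 - 1/k$. As $k \to \infty$, the observed values then converge to $V$ in probability, which gives \eqref{eq:obs}.
\end{proof}

\section{Readings of the Original Definitions}\label{app:readings}
Throughout this appendix, $\M_k$, $V_k$, $A_k$ and $s_k$ are as in Section~\ref{sec:ccm}.

\medskip\noindent\textbf{Test Functions.} Part (a) below strengthens \eqref{eq:obs} for the same models, and covers the distribution functions that ZCB discuss after their theorem. Part (b) shows that one model cannot serve all bounded continuous $h$, even after normalization.

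\begin{proposition}\label{prop:test}
\emph{(a)} The convergence \eqref{eq:obs} is uniform over every uniformly bounded equicontinuous family $\mathcal{H}$. It also holds for $h(v) = \I\{v \leq t\}$, for every $t \in \R^{n+l+1}$.

\emph{(b)} If $Y$ has no atoms in $\M$, then for every CCM $\widehat\M$ the supremum of $|\E[h;\M] - \E[h;\widehat\M]|$ over continuous $h$ with $0 \leq h \leq 1$ equals $1$.
\end{proposition}

\begin{proof}
(a) The function $\omega(v,v') = \sup_{h \in \mathcal{H}} |h(v) - h(v')|$ is bounded and continuous, and it vanishes when $v = v'$. So $\E[\omega(V_k,V)] \to 0$ by bounded convergence. For each $u$ and all large $k$, we have $V(u) - 1/k < V_k(u) \leq V(u)$ in every coordinate. Hence $\I\{V_k \leq t\} \to \I\{V \leq t\}$ pointwise, and bounded convergence applies again.

(b) The values observed in $\widehat\M$ lie in a finite set $S$. For $h_j(v) = \min\{1, j \operatorname{dist}(v,S)\}$, we have $\E[h_j;\widehat\M] = 0$, while $\E[h_j;\M] \to P(V \notin S) = 1$.
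\end{proof}

\noindent\textbf{Covariate Values of Probability Zero.} The covariate of a CCM takes finitely many values, whereas \eqref{eq:do} integrates over all $z$. If the effect could be assigned arbitrarily at the other values, \eqref{eq:do} would impose no condition at all. Formula \eqref{eq:effect} avoids this by tying the effect to the reward function. An alternative is to condition on the grid cell that contains $z$, and the theorem holds in that sense too. Let $\mathcal{B}_k$ be the finite partition of $\R^l$ into nonempty cells generated by the $z$-sides of the boxes in $s_k$.

\begin{proposition}\label{prop:cells}
There are CCMs $\M_k'$ in which every cell of $\mathcal{B}_k$ has positive probability, such that \eqref{eq:obs} and \eqref{eq:do} hold with the effect at $z \in B \in \mathcal{B}_k$ defined as $\E_x[Y \mid Z \in B; \M_k']$.
\end{proposition}

\begin{proof}
Pick one point in each cell. Using an extra independent exogenous coordinate, replace the covariate in $\M_k$, with probability $1/k$, by a uniform choice among these points. The result is a CCM, and its observational distribution is within $1/k$ of that of $\M_k$ in total variation. For $x \notin A_k$, the reward under $\mathrm{do}(x)$ is $s_k(x,Z)$. On the event $Z \in B$, this equals $s_k(x,z)$ for every $z \in B$. The $L_1$ error is again $\|g - s_k\|_1$.
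\end{proof}

\noindent\textbf{Disjoint Sets.} Call a CCM \emph{diagonal} if the three sums in \eqref{eq:simple} use one list of sets in which the $\bU_i$ are pairwise disjoint. Read literally, ZCB's Definition~3.1 asks for a diagonal CCM whose $\bX_i$ are also pairwise disjoint. Only this last requirement has to be dropped, and only when there are covariates.

\begin{proposition}\label{prop:index}
\emph{(a)} For $n = l = 1$, there is $\M \in \mathscr{M}$ such that every CCM with pairwise disjoint $\bX_i$ has $L_1$ error at least $1$, for every version in \eqref{eq:effect}.

\emph{(b)} Diagonal CCMs are dense in $\mathscr{M}$, for the version of $P(\cdot \mid z)$ that conditions on the cell of $\mathcal{B}_k$ containing $z$ whenever $P(Z = z) = 0$. Without covariates, the $\bX_i$ can also be taken pairwise disjoint.
\end{proposition}

\begin{proof}
(a) Let $X$, $Z$ and $N$ be independent standard normals, and let $Y \gets g(X,Z) + N$ with $g(x,z) = \I_{[0,1]}(x)\I_{[-1,1]}(z)\operatorname{sgn}(z)$. Fix $x \in [0,1]$. It lies in at most one $\bX_i$, so the effect of the CCM at $x$ is either zero or $y_i \I_{\bZ_i}(z) P(\bU_i \mid z)$. This function of $z$ does not change sign. It therefore differs from $g(x,\cdot)$ by at least $1$ on all of $(0,1]$ or on all of $[-1,0)$. Integrating over $x$ gives the claim.

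(b) Write $s_k(x,z) = \sum_{j=1}^J a_j \I_{C_j}(x)\I_{B_j}(z)$ with $B_j \in \mathcal{B}_k$, adding zero terms so that every cell occurs. Let $U$ have finitely many states, each forming its own set $\bU_i$. The states are of two kinds.
\begin{itemize}
\item Each value $v_i = (x_i,z_i,y_i)$ of $V_k$ gives a state of probability $(1 - 1/k)P(V_k = v_i)$, with these constants and with $\bX_i = \{x_i\}$ and $\bZ_i = \{z_i\}$.
\item Each term $j$ gives a state of probability $1/(kJ)$, with $\bX_j = C_j$, $\bZ_j = B_j$, any $z_j \in B_j$, $x_j = 0$, and $y_j = a_j / P(U = j \mid Z \in B_j)$. The denominator is positive and does not depend on the rewards.
\end{itemize}
A state of the first kind produces the observation $v_i$. So the observational distribution is within $1/k$ of the law of $V_k$ in total variation, which gives \eqref{eq:obs}. For $x \notin A_k$ and almost every $z$, the effect is
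\[
\sum_{j=1}^J y_j \I_{C_j}(x)\I_{B_j}(z)\, P(U = j \mid Z \in B_j) = s_k(x,z),
\]
which gives \eqref{eq:do}. Without covariates, take the $C_j$ disjoint, move the points $x_i$ of the first kind by less than $1/k$ so that they are distinct, and delete them from the $C_j$. This makes all the treatment sets disjoint and affects neither limit.
\end{proof}

\end{document}
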